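# Which Generic Solution Counts Can Equations Alone Produce? A Criterion for Three Parameters and NP-Hardness for Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a parametric system of equations and inequalities, enhanced CAD-based quantifier elimination reports the number $\nu$ of real solutions over each open cell of parameter space. We ask when the same generic counts can be produced by equations alone, in any number of unknowns. A classical necessary condition is that $\nu$, where finite, be a sum of signs of polynomials. For at most three parameters, and equations with real coefficients, we show that this condition is sufficient. Our main result is that for every fixed number of parameters from four upwards the question is NP-hard, even when $\nu$ is given as a nonnegative sum of 172 signs of integer polynomials. The obstruction is global: for every $n$ there is a count in four parameters that equations cannot produce, although they can match it near any $n$ points.

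## 1 Introduction

Davenport, England and McCallum [DEM26] apply cylindrical algebraic decomposition (CAD) to existentially quantified formulas with matrix $f_1=0\wedge\dots\wedge f_t=0\wedge\psi$. The equational constraints make projection cheaper, while the side condition $\psi$ is arbitrary. Their algorithm returns more than a truth set: it lists the number $\nu\in\mathbf N\cup\{\infty\}$ of solutions over each open cell of parameter space.

If only the truth set is wanted, $\psi$ can always be exchanged for further equations. For instance, $g>0$ becomes $gw^2=1$, with a new unknown $w$. But this doubles the number of solutions. So the enhanced output raises a question that does not arise for ordinary quantifier elimination: *when can $\psi$ be exchanged for equations without changing the generic solution counts?* We allow the whole system to be replaced, with no bound on the degrees or on the number of unknowns.

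The answer depends on the number $s$ of parameters. For $s\le3$ and real coefficients, the exchange is possible exactly when $\nu$, where finite, is a sum of signs of polynomials (Theorem 2). For each fixed $s\ge4$, deciding whether it is possible is NP-hard, even among functions presented as such sums (Theorem 3). By contrast, CAD computes $\nu$ from a given system in polynomial time when the number of variables is fixed.

### 1.1 Notation

The parameters are $u=(u_1,\dots,u_s)$. Identities and inequalities between functions of $u$ are *generic*: they are required only outside some proper algebraic subset of $\mathbf R^s$. Polynomials given as input are densely encoded.

- A **profile** is a function $\nu:\mathbf R^s\to\mathbf N\cup\{\infty\}$ with finitely many values and semialgebraic level sets. The profile of a system counts its distinct real solutions. With a side condition, every profile occurs.
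- A profile is **equational** if it is the profile of a system of polynomial equations with real coefficients.
- A **signature** is a finite sum of signs of non-zero polynomials in $u$. Inside a formula for a signature, a polynomial stands for its sign.
- A **block** is a signature $[g_1,\dots,g_r]=(1+g_1)\cdots(1+g_r)$, with $r\ge0$. It is the profile of the system $w_1^2=g_1,\dots,w_r^2=g_r$.

A sum of two equational profiles is equational. Indeed, pad the two systems to the same number of unknowns by setting the extra unknowns to zero, separate them by the value of one further unknown, and take the union of their solution sets. In particular, every sum of blocks is equational.

### 1.2 Examples

**Example 1.** The system $(w^2-u_1)(w^2-u_2)=0\wedge u_1>0\wedge u_2>0$ has profile $[u_1,u_2]$, so its side condition can be exchanged for equations.

The system $w^2=u_1\wedge u_2>0$ has half that profile, which is not a signature. To see this, evaluate at the four points $(\pm\varepsilon,\pm\varepsilon^n)$, with $n$ large and $\varepsilon$ small. A polynomial has the sign of one of its terms there, so the four values of a signature add up to a multiple of 4. By Proposition 1 below, this profile is not equational.

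**Example 2.** Let $s=4$ and $u_0=1$. The signature
$$2+\sum_{0\le i<j\le4}u_iu_j$$
takes the values 0, 4 and 12. We show in Section 5 that it is not equational.

### 1.3 Outline of the paper

Section 2 reviews earlier work and the results we quote. Section 3 treats at most three parameters. Section 4 contains the hardness proof. Section 5 discusses a local and a global obstruction in four parameters, and Section 6 lists some remaining questions.

## 2 Background material

Methods for computing the profile of a given system can be found in [LR07, GS24, DEM26]. Our problem is the inverse one. For general real algebraic geometry we refer to [BCR98].

### 2.1 Counting solutions by signs

The following fact is essentially classical.

**Proposition 1.** *If $\nu$ is equational, there is a monic $P\in\mathbf R[u][\zeta]$, with non-zero discriminant, whose number of real roots equals $\nu$ wherever $\nu$ is finite. Hence $\nu$ agrees there with a signature.*

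*Proof.* Consider the reduced variety defined by the equations over $K=\mathbf R(u)$. By repeatedly removing singular loci, partition it into finitely many smooth irreducible pieces. For $u$ outside a hypersurface, this specializes to a partition of the solution set into smooth pieces of the same dimensions. A smooth piece of positive dimension has either no real points or infinitely many. So only the zero-dimensional pieces contribute where $\nu$ is finite.

If there are no such pieces, take $P=\zeta^2+1$. Otherwise the coordinate ring of their union is $K[\zeta]/(P)$ with $P$ monic and squarefree, and rescaling $\zeta$ clears denominators. By Hermite's theorem, the number of real roots of $P$ is the signature of the trace form of this algebra. Diagonalizing that form over $K$ gives a sum of signs. ∎

More generally, the Euler characteristic of the fibres of a real algebraic map is a sum of signs [PS97, CK98]. Such sums are the *algebraically constructible functions* surveyed in [MP02]. They are recognized by congruences like the one in Example 1 [BB78, Bon00]. That theory allows counts to be subtracted, so it describes *differences* of finite equational profiles. The possible *supports* are also understood: there is no restriction on them [Sch92].

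For finite profiles, our question is a relative of the problem of Conner and Perlis [CP84] on which quadratic forms with nonnegative signatures are Witt equivalent to trace forms. The closest earlier work appears to be that of Krüskemper and Scharlau [KS88]. We have not been able to consult it. As we recall it, it treats fields of small stability index by means of sums of Pfister forms, which are our blocks. We therefore claim no priority for that method, for the finite-valued case of Theorem 2, or for the existence of local obstructions such as Example 2. We know of no earlier hardness result for either problem.

### 2.2 Spaces of orderings

We use Marshall's theory [Mar96, Chapters 2 and 4]. A space of orderings is a pair $(X,G)$, where $G$ is a group of functions $X\to\{\pm1\}$ subject to certain axioms. Its subspaces are again spaces of orderings. Our examples are the orderings of $\mathbf R(u)$ or $\mathbf Q(u)$, with $G$ the group of signs of non-zero polynomials. By Tarski's principle, an identity between sums of signs holds on $X$ exactly when it holds generically on $\mathbf R^s$.

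A *form* is a tuple $q=\langle a_1,\dots,a_n\rangle$ of elements of $G$. We also write $q$ for the function $\sum a_i$. Two forms are isometric, written $\cong$, if they have the same dimension and define the same function. We write $b\in\operatorname{Val}(q)$ if $q\cong\langle b\rangle\oplus q''$ for some $q''$. The following facts are standard.

- **(S1)** If $c\in\operatorname{Val}(\langle a\rangle\oplus q')$, with $q'$ non-empty, there is $b\in\operatorname{Val}(q')$ such that $c$ agrees at each point with $a$ or with $b$.
- **(S2)** $\operatorname{Val}(\langle1,g_1\rangle\otimes\dots\otimes\langle1,g_r\rangle)$ consists of the elements equal to 1 wherever all the $g_j$ are 1.
- **(S3)** A finite space with more than one point is built from smaller spaces in one of two ways. It is a direct sum $(X_1\sqcup X_2,G_1\times G_2)$, or an extension $(\bar X\times\{\pm1\},\bar G\cup\tau\bar G)$, where $\tau$ is the second projection.

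**Theorem 1** (Marshall's extended isotropy theorem [Mar84, Mar96]). *Let $q_1,\dots,q_n$ be forms. If the sets $\operatorname{Val}(q_j|_Y)$ have a common element for every finite subspace $Y$, then the sets $\operatorname{Val}(q_j)$ have a common element.*

We also need the Bröcker–Scheiderer theorem [BCR98, Section 6.5]: a subset of $\mathbf R^s$, $s\ge1$, defined by a conjunction of strict inequalities can be defined by $s$ of them.

## 3 Systems with at most three parameters

We shall remove the binary digits of $\nu$ one at a time. The next result handles the third digit.

**Proposition 2.** *In any space of orderings, a form with values in $\{0,\pm2\}$ is isometric to a sum of two-dimensional forms with pairwise disjoint supports.*

*Proof.* Write the form as $q=\langle a\rangle\oplus q'$. We claim that

$$\text{some } b\in\operatorname{Val}(q') \text{ equals } -a \text{ wherever } q\ne2a. \tag{1}$$

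Given this, $q\cong\langle a,b\rangle\oplus q''$. The function $q''$ vanishes on the support of $a+b$ and equals $q$ elsewhere. Induction on the dimension then proves the proposition.

The set where $q\neq2a$ is a finite union of sets defined by prescribing signs. By (S2), claim (1) asserts that finitely many value sets have a common element. By Theorem 1, we may therefore assume that $X$ is finite. We use induction on $|X|$ and (S3).

Suppose $X$ is a point. If $q=2a$, any entry of $q'$ will do. Otherwise some entry of $q'$ equals $-a$. For a direct sum, choose $b$ separately on the two summands.

For an extension, multiply $q$ by $\tau$ if necessary so that $a\in\bar G$. Write $q=q_0\oplus\tau q_1$, with entries of $q_0,q_1$ in $\bar G$ and with $a$ an entry of $q_0$. Then $|q_0|+|q_1|\le2$ at each point of $\bar X$. The dimensions of $q_0$ and $q_1$ have the same parity.

If they are even, apply the induction hypothesis to $q_0$. The resulting $b$ works for $q$, because $q_0=2a$ implies $q_1=0$.

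If they are odd, $q_0$ and $q_1$ take only the values $\pm1$. Now any $n$ signs satisfy
$$a_1+\dots+a_n\equiv n-1+a_1\cdots a_n\pmod 4. \tag{2}$$
So $q_0$ and $q_1$ equal elements $c_0,c_1\in\bar G$ as functions. If $\dim q=2$, let $b$ be the second entry of $q$. If $\dim q\ge4$, then $q$ is isometric to $\langle c_0,\tau c_1\rangle$ plus one or more copies of $\langle a,-a\rangle$, and we take $b=-a$. ∎

**Theorem 2.** *Let $s\le3$. A profile is equational if and only if it agrees with a signature wherever it is finite. Every nonnegative signature is a sum of blocks.*

*Proof.* Necessity is Proposition 1.

Every semialgebraic set is generically a disjoint union of sets defined by conjunctions of strict inequalities. Each of these needs only three inequalities. Hence $8\mu$ is a sum of blocks for every finite profile $\mu$.

Let $\nu$ be a nonnegative signature. Its parity is constant, and if it is odd we subtract the block 1. By (2), we then have $\nu\equiv[g]\pmod4$ for some $g$. Since $[g]$ takes the values 0 and 2, subtracting it leaves a nonnegative signature divisible by 4. Write this as $4\cdot\mathbf 1_S+8\mu$, where $S$ is semialgebraic and $\mu$ is a finite profile.

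The function $4\cdot\mathbf 1_S-2$ is now a signature with values $\pm2$. By Proposition 2 it equals $\sum(a_j+b_j)$, with exactly one summand non-zero at each point. Therefore $4\cdot\mathbf 1_S=\sum[a_j,b_j]$. This proves the second assertion.

Finally, let $\nu$ agree with a signature $\sigma$ outside the set $I$ where $\nu=\infty$. For large $n$, the function $\sigma+8n\mathbf 1_I$ is a nonnegative signature, hence equational. Take also a system with profile $8\cdot\mathbf 1_I$, and give it one extra, unconstrained unknown. The sum of the two resulting profiles is $\nu$. ∎

The following companion to Proposition 2 holds for all $s$, and is needed in Section 4. Its proof is the $\beta$-decomposition argument of Elman and Lam [EL73].

**Proposition 3.** *Let $\kappa$ be a non-zero integer polynomial. Let $\delta$ be a sum of $2n$ signs of non-zero integer polynomials, with $\delta=0$ where $\kappa<0$. Then $\delta+n[\kappa]$ is a sum of blocks of integer polynomials.*

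*Proof.* Work over $\mathbf Q(u)$, and write $\delta$ as a form $q=\langle a\rangle\oplus q'$. Since $\kappa q\cong q$, we have $\kappa a\in\operatorname{Val}(q)$. By (S1), some $b\in\operatorname{Val}(q')$ equals $-a$ where $\kappa<0$. Checking the two signs of $\kappa$ gives
$$a+b+[\kappa]=[a,b]+[-ab\kappa].$$
Also $q\cong\langle a,b\rangle\oplus q''$, and $q''$ vanishes where $\kappa<0$. Induction on $n$ finishes the proof. ∎

## 4 Systems with four or more parameters

We shall prescribe a profile on many small balls in $\mathbf R^4$. In most of them it can be split into blocks in exactly four ways. The monodromy of the complex solutions of any realizing system selects among these splittings, and relates the selections in different balls. We use those relations to encode a satisfiability problem.

### 4.1 Types and shadows

Let $\mathcal M\cong\mathbf Z^4/2\mathbf Z^4$ be the group of monomials in four coordinates, regarded as functions on the cube $\{\pm1\}^4$. From now on, angle brackets denote generated subgroups.

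A *monomial block* is a block $[\pm m_1,\dots,\pm m_r]$ with $m_1,\dots,m_r$ independent in $\mathcal M$. Its *group* is $H=\langle m_1,\dots,m_r\rangle$. It takes the value $|H|$ on one coset of $H^\perp$ and vanishes elsewhere. Every coset occurs for some choice of the signs.

**Definition 1.** A *decomposition* of a function on the cube is an expression of it as a sum of monomial blocks. Its *type* is the set of groups which occur an odd number of times.

Let $D$ be a set of subgroups of $\mathcal M$, and let $1\ne\gamma\in\mathcal M$. Discard the members of $D$ which contain $\gamma$, and map the others to $\mathcal M/\langle\gamma\rangle$. The *shadow of $D$ along $\gamma$* is the set of images which occur an odd number of times.

A finite covering of a $d$-dimensional torus also has a type. Each connected component corresponds to a subgroup $\Lambda$ of finite index in $\mathbf Z^d$. Its *group* is
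$$H=\{\gamma\in\mathbf Z^d/2\mathbf Z^d:\gamma\cdot\Lambda\subseteq2\mathbf Z\}.$$
The *type* of the covering is the set of groups which belong to an odd number of components.

**Proposition 4.** *Let $\gamma\in\mathbf Z^4$ be primitive. Restricting a covering of the 4-torus to the subtorus with fundamental group $\gamma^\perp$ replaces its type by the shadow along $\gamma$.*

*Proof.* Consider a component with lattice $\Lambda$ and group $H$, and write $\gamma\cdot\Lambda=e\mathbf Z$ with $e>0$. Its restriction has $e$ components, each with lattice $\Lambda\cap\gamma^\perp$. The number $e$ is even exactly when $\gamma\in H$.

If $e$ is odd, then $\Lambda=(\Lambda\cap\gamma^\perp)\oplus\mathbf Z\lambda$ with $\gamma\cdot\lambda$ odd. So a vector $\beta$ is even on $\Lambda\cap\gamma^\perp$ exactly when $\beta$ or $\beta+\gamma$ is even on $\Lambda$. Each restricted component therefore has as its group the image of $H$. ∎

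Fix a monic $P\in\mathbf R[u_1,\dots,u_4][\zeta]$ with discriminant $\Delta\ne0$. Its complex roots form a finite covering of the set $\{\Delta\ne0\}\subseteq\mathbf C^4$.

Consider a ball in $\mathbf R^4$, together with real affine coordinates $\xi=(\xi_1,\dots,\xi_4)$ which vanish at its centre. Let $N$ be the Newton polyhedron of $\Delta$ in these coordinates, that is, the convex hull of its exponents plus $\mathbf R_{\ge0}^4$. Say that a term of a sum *dominates* if its modulus exceeds the sum of the moduli of the others.

For a vertex $\alpha$ of $N$, let $U_\alpha\subseteq(\mathbf C^*)^4$ be the set where the term of $\Delta$ with exponent $\alpha$ dominates. Such regions are familiar from the theory of amoebas and of fractional power series [GKZ94, McD95]. The condition defining $U_\alpha$ is convex in the numbers $\log|\xi_j|$. If a positive weight $\omega$ is minimized on $N$ only at $\alpha$, then $U_\alpha$ contains the torus $|\xi_j|=\varepsilon^{\omega_j}$ for small $\varepsilon$, and deformation retracts onto it. Since $\Delta\neq0$ on $U_\alpha$, the covering by roots has a well-defined type there. We call it the *type of the vertex $\alpha$*.

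**Proposition 5.** *Suppose that the generic number of real roots of $P$ in the ball is a function $f$ of the signs of $\xi_1,\dots,\xi_4$. Then the type of every vertex of $N$ is the type of a decomposition of $f$.*

*Proof.* Take a torus as above, small enough that its 16 real points lie in the ball. The number of real roots is locally constant at these points, so it is given by $f$. Identify the torus with $\mathbf R^4/\mathbf Z^4$. Complex conjugation acts on it by $\theta\mapsto-\theta$, and also acts on the covering.

Components which are not stable under conjugation have no real points. They come in pairs with the same lattice, so they do not affect the type.

On a stable component $\mathbf R^4/\Lambda$, conjugation has the form $\theta\mapsto n-\theta$ with $n\in\mathbf Z^4$. It has 16 fixed points, given by $2\theta\in n+\Lambda$. Their sign vectors $(-1)^{2\theta}$ cover one coset of $H^\perp$, each point $|H|$ times, where $H$ is the group of the component. So the component contributes to $f$ a monomial block with group $H$. ∎

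The next two propositions compare types, first within one ball and then between two balls.

**Proposition 6.** *If two vertices of $N$ are joined by an edge with primitive direction $\gamma$, their types have the same shadow along $\gamma$.*

*Proof.* Complete $\eta=\xi^\gamma$ to a basis $\chi_1,\chi_2,\chi_3,\eta$ of the group of Laurent monomials. Choose a positive weight $\omega$ which is minimized on $N$ exactly along the edge. Then $\eta$ has weight zero, and
$$\Delta=c(\eta)\chi^\beta+\text{terms of higher weight}. \tag{3}$$
Here $c$ is a Laurent polynomial whose two extreme terms come from the two vertices.

Choose a path in $\mathbf C^*$, avoiding the zeros of $c$, from a point where one extreme term dominates to a point where the other does. For $\eta$ on this path, consider the 3-torus $|\chi_j|=\varepsilon^{\omega(\chi_j)}$. When $\varepsilon$ is small, all these tori avoid $\Delta=0$. The first and last lie in the regions of the two vertices, where they represent $\gamma^\perp$. The coverings over them are isomorphic, and Proposition 4 applies. ∎

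Now suppose that two balls have coordinates $(\chi_1,\chi_2,\chi_3,\eta)$ and $(\chi_1,\chi_2,\chi_3,\eta')$, with the first three in common. Then $\eta'=\lambda\eta+\mu+\ell(\chi)$, where $\lambda\ne0$ and $\ell$ is linear. Give the $\chi_j$ positive weights and give $\eta,\eta'$ weight zero. The term $\ell(\chi)$ does not affect the part of $\Delta$ of least weight. Hence the two Newton polyhedra have the same projection $\bar N$ to the first three exponents.

The *lift* of a vertex of $\bar N$, in either ball, is the exponent above it with least fourth entry. It is a vertex of the Newton polyhedron of that ball.

**Proposition 7.** *The types of the two lifts of a vertex of $\bar N$ have the same shadow, taken along $\eta$ and $\eta'$ respectively.*

*Proof.* Let $\beta$ be the vertex, and choose a positive weight $\omega$ minimized on $\bar N$ only at $\beta$. Then (3) holds with $c$ a polynomial. Choose $\eta_0\neq0$ so small that the lowest term of $c$ dominates. For small $\varepsilon$, the 3-torus $|\chi_j|=\varepsilon^{\omega_j}$, $\eta=\eta_0$, lies in the region of the first lift.

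In the same way we obtain a 3-torus in the region of the second lift, on which $\eta'$ is constant. On this torus, as $\varepsilon\to0$, the function $\eta$ tends uniformly to a constant $\eta_1$ with $c(\eta_1)\ne0$. Deform $\eta$ linearly to $\eta_1$, and then move it to $\eta_0$ along a fixed path avoiding the zeros of $c$. By (3), this homotopy avoids $\Delta=0$ when $\varepsilon$ is small. Apply Proposition 4 at both ends. ∎

### 4.2 A function with four decompositions

Let $a=(a_1,a_2,a_3)$ and $b=(b_1,b_2,b_3)$ be triples of monomials which together generate $\mathcal M$, with $a_1a_2a_3=b_1b_2b_3=1$.

We label the points of the cube by pairs in $\{0,1,2,3\}^2$. The first entry is 0 if all the $a_i$ equal 1. Otherwise it is the index of the only $a_i$ equal to 1. The second entry is defined likewise from $b$. This identifies the cube with a product of two Klein four-groups. Define
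$$\Phi(i,0)=\Phi(0,i)=4,\qquad\Phi(i,i)=8\qquad(i=1,2,3),$$
and put $\Phi=0$ at the other seven points. Below, $\{i,j,k\}=\{1,2,3\}$.

**Proposition 8.** *The function $\Phi$ has exactly four decompositions. Their groups are*
$$D_i=\{\langle a_i,a_jb_i\rangle,\ \langle b_i,a_ib_j\rangle,\ \langle a_i,b_i,a_jb_j\rangle\}\quad(i=1,2,3),$$
$$D_0=\{\langle a_ib_i,a_jb_k\rangle: i=1,2,3\}.$$
*Fix $n\in\{1,2,3\}$. In $Q=\mathcal M/\langle b_n\rangle$, let $V=\langle a_1,a_2\rangle$, and let $\beta$ be the common image of the other two $b_j$. The shadows along $b_n$ are as follows.*

- *That of $D_n$ is $\{V\}$.*
- *That of $D_i$, for $i\ne0,n$, consists of $Q$ and the two subgroups of order 4, other than $V$, which contain $a_i$.*
- *That of $D_0$ consists of the three subgroups of order 4, other than $V$, which do not contain $\beta$.*

*In particular, the four types have distinct shadows along each $b_n$, and likewise along each $a_n$.*

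*Proof.* The zeros of $\Phi$ include the identity and generate the cube. So they meet every coset of size 8 or 16. A block supported on one point has value 16 and cannot occur. A block supported on two points has value 8, so both points must be diagonal.

The cosets of size 4 are the sets of four points with sum zero. Sorting by the number of diagonal points, we find that those in the support of $\Phi$ are
$$S_i=\{(i,i),(i,0),(0,j),(0,k)\},\qquad S_i'=\{(i,i),(0,i),(j,0),(k,0)\},$$
$$R_i=\{(j,j),(k,k),(i,0),(0,i)\}.$$
Each of the six points of value 4 must be covered exactly once by such cosets. One way is to use $R_1,R_2,R_3$, which exhausts $\Phi$ and gives $D_0$. The only other way is to use $S_i$ and $S_i'$ for some $i$. This leaves the block supported on $\{(j,j),(k,k)\}$, and gives $D_i$.

The last two groups of $D_n$ contain $b_n$, and no other listed group does. Setting $b_n=1$ in the remaining groups gives the stated shadows. Exchanging $a$ and $b$ preserves each of the four types, which gives the assertion about $a_n$. ∎

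### 4.3 Encoding a satisfiability problem

A *sorted instance* consists of Boolean variables of sorts 1, 2 and 3, and clauses $(v_1,v_2,v_3)$ with $v_m$ of sort $m$. Every variable occurs in a clause. There are two distinguished variables $T_1,T_2$, of sorts 1 and 2. A clause is satisfied if exactly one of its variables is true. A *solution* satisfies every clause and makes $T_1,T_2$ true.

Deciding whether a solution exists is NP-hard. We reduce from one-in-three satisfiability without negations, which is NP-complete [Sch78; GJ79, problem LO4]. The clauses $(T_1,F_2,F_3)$ and $(F_1,T_2,F_3)$ force new variables $F_1,F_2,F_3$ to be false. For each original variable $v$, the clauses
$$(v_1,F_2,\bar v_3),\quad(F_1,v_2,\bar v_3),\quad(\bar v_1,v_2,F_3),\quad(\bar v_1,F_2,v_3)$$
on five new variables say exactly that $v_1=v_2=v_3$ and that $\bar v_1,\bar v_3$ have the opposite value. An original clause $\{v,v',v''\}$ then becomes $(v_1,v_2',v_3'')$.

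Given a sorted instance, introduce symbols $t$ and $x_0$, a symbol $x_c$ for each clause, and symbols $y_v,z_v$ for each variable. Let there be $M$ symbols in all, and let the $n$th stand for the polynomial
$$n^4+u_1n^3+u_2n^2+u_3n+u_4.$$
Any four of these are affine coordinates on $\mathbf R^4$. They vanish together at an integer point $o$, where all the others take non-zero integer values.

The *ball* with these four coordinates is the open ball $B$ of radius $1/(4M^3)$ about $o$. The other symbols have constant sign on it, and different balls have disjoint closures. The integer polynomial $\kappa_B=16M^6|u-o|^2-1$ is negative exactly on $B$.

For a clause $c=(v_1,v_2,v_3)$, abbreviate $x_c,y_{v_m},z_{v_m}$ to $x,y_m,z_m$. We prescribe $\Phi$ on the following five balls. In the row for $B_m$, the letters $y,z$ mean $y_m,z_m$.

| Ball | Coordinates | $a$ | $b$ |
|---|---|---|---|
| $A_1$ | $t,x,y_1,y_3$ | $(t,tx,x)$ | $(y_1y_3,\ y_3,\ y_1)$ |
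| $A_2$ | $t,x,y_2,y_3$ | $(t,tx,x)$ | $(y_3,\ y_2y_3,\ y_2)$ |
| $B_1$ | $t,x,y,z$ | $(tz,tx,xz)$ | $(xy,\ z,\ xyz)$ |
| $B_2$ | $t,x,y,z$ | $(t,txz,xz)$ | $(z,\ xy,\ xyz)$ |
| $B_3$ | $t,x,y,z$ | $(t,txz,xz)$ | $(xy,\ xyz,\ z)$ |

We use two further balls $C_1,C_2$. The ball $C_m$ has coordinates $t,x_0,y,z$, where $y=y_{T_m}$ and $z=z_{T_m}$. On it we prescribe
$$\Theta=[t,y]+[-ty,tz].$$
These two blocks have disjoint supports, so $\Theta\le4$.

The next table writes out $D_1,D_2,D_3$ from Proposition 8. In the first row, put $y_2=1$ for $A_1$ and $y_1=1$ for $A_2$. The subscripts on the groups will be used in Section 4.5.

| | $D_1$ | $D_2$ | $D_3$ |
|---|---|---|---|
| $A_1,A_2$ | $\langle t,xy_1y_3\rangle_2$, $\langle y_1y_3,ty_1y_2\rangle_3$, $\langle t,y_1y_3,xy_1y_2\rangle_8$ | $\langle tx,xy_2y_3\rangle_3$, $\langle y_2y_3,txy_1y_2\rangle_2$, $\langle tx,y_2y_3,xy_1y_2\rangle_9$ | $\langle x,ty_1y_2\rangle_1$, $\langle y_1y_2,xy_1y_3\rangle_4$, $\langle x,y_1y_2,ty_1y_3\rangle_6$ |
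| $B_1$ | $\langle tz,yz\rangle_3$, $\langle t,xy\rangle_2$, $\langle tz,x,y\rangle_8$ | $\langle t,x\rangle_3$, $\langle z,ty\rangle_1$, $\langle tx,y,z\rangle_6$ | $\langle xz,txy\rangle_1$, $\langle x,yz\rangle_4$, $\langle t,xz,y\rangle_6$ |
| $B_2$ | $\langle t,x\rangle_2$, $\langle z,txy\rangle_1$, $\langle t,y,z\rangle_6$ | $\langle txz,yz\rangle_2$, $\langle tx,xy\rangle_3$, $\langle tz,x,y\rangle_9$ | $\langle xz,ty\rangle_1$, $\langle x,yz\rangle_4$, $\langle tz,xz,y\rangle_6$ |
| $B_3$ | $\langle t,yz\rangle_3$, $\langle tz,xy\rangle_2$, $\langle t,x,y\rangle_8$ | $\langle txz,y\rangle_2$, $\langle tx,xyz\rangle_3$, $\langle tz,x,yz\rangle_9$ | $\langle tz,xz\rangle_1$, $\langle y,z\rangle_5$, $\langle ty,x,z\rangle_7$ |

In the ball $B_m$, call the types $D_m$ and $D_0$ *affirmative*.

**Proposition 9.** *Fix a clause and a sort $m$.*

1. *Let $A$ be one of $A_1,A_2$ having $y_m$ as a coordinate. Suppose $D_i$ in $A$ and $D_{i'}$ in $B_m$ have the same shadow along the coordinates which these balls do not share. Then $i=i'\ne0$.*
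2. *For each $\gamma\in\{x,z,xz\}$, the shadow along $\gamma$ of one of the four types in $B_m$ determines whether it is affirmative.*
3. *For $m=1,2$, the shadow along $x$ of a non-affirmative type in $B_m$ contains a group of order 8.*

*Proof.* For (1), put $n=2,1,3$ when $m=1,2,3$, respectively. In both balls the unshared coordinate is $b_n$, and setting it to 1 turns $a$ into $(t,tx,x)$. By Proposition 8, each of $D_1,D_2,D_3$ has the same shadow in the two balls. These three shadows differ from each other and from both shadows of $D_0$. The two shadows of $D_0$ also differ, because $\beta=y$ in $A$ and $\beta=xy$ in $B_m$.

For (2), the cases $z=b_n$ and $xz=a_3$ are covered by Proposition 8. The shadows along $x$ are found by discarding the groups which contain $x$ and setting $x=1$. For every $m$, the shadow of $D_0$ is $E=\{\langle t,y\rangle,\langle ty,tz\rangle\}$. The remaining shadows are:

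| | $D_m$ | both non-affirmative types |
|---|---|---|
| $m=1,2$ | $E$ | $\{\langle z,ty\rangle,\langle t,y,z\rangle\}$ |
| $m=3$ | $\{\langle t,z\rangle,\langle y,z\rangle\}$ | $\{\langle t,yz\rangle,\langle y,tz\rangle\}$ |

This proves (2) and (3). ∎

### 4.4 From equations to a truth assignment

**Proposition 10.** *If some equational profile takes the prescribed values on all the balls, then the sorted instance has a solution.*

*Proof.* Take $P$ from Proposition 1. By Propositions 5 and 8, in each ball of a clause every vertex has one of the types $D_0,\dots,D_3$.

Fix a clause $c$ and a sort $m$. Write $y=y_m$, and let $A$ be as in Proposition 9. For coprime integers $p,q\ge0$, define a face $N(p,q)$ of the Newton polyhedron, in $A$ or in $B_m$: first minimize the exponent $\alpha_t$, and then minimize $p\alpha_x+q\alpha_y$.

Any two vertices of this face are joined by a path of its bounded edges. The primitive direction $\gamma$ of such an edge satisfies
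$$\gamma_t=0,\qquad p\gamma_x+q\gamma_y=0.$$
We reduce modulo 2 and apply Proposition 6. There are three cases.

- **(a)** Let $p$ be odd and $q$ even. In $A$, the monomial $\gamma$ is one of $b_1,b_2,b_3$. By Proposition 8, all vertices of $N(p,q)$ in $A$ have the same type.
- **(b)** Let $p$ and $q$ be odd. In $B_m$, we have $\gamma\in\{xy,z,xyz\}=\{b_1,b_2,b_3\}$. So all vertices of $N(p,q)$ in $B_m$ have the same type.
- **(c)** Let $p$ be even and $q$ odd. In $B_m$, we have $\gamma\in\{x,z,xz\}$. By Proposition 9(2), either all vertices of $N(p,q)$ in $B_m$ have affirmative type, or none has.

Let $\bar N$ be the common projection for the shared coordinates $t,x,y$. Its face of least $t$-exponent is a Newton polygon. List the vertices of this polygon in order as $\beta_0,\dots,\beta_r$, where $\beta_0$ has least $x$-exponent and $\beta_r$ has least $y$-exponent.

By Propositions 7 and 9(1), the lifts of $\beta_l$ in $A$ and in $B_m$ both have type $D_{i_l}$, for some $i_l\in\{1,2,3\}$. When $m=3$ there are two choices of $A$, and they give the same index, since it can be read in $B_3$.

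The lifts of two consecutive vertices lie in a common face $N(p,q)$. In each of the cases (a), (b) and (c), we have $i_l=m$ if and only if $i_{l+1}=m$. Hence
$$i_0=m\iff i_r=m. \tag{4}$$

The lift of $\beta_0$ in $A$ lies in $N(1,0)$. This face is defined by the exponents of $t$ and $x$ alone. By (a) in $A_1$, the index $i_0$ is the same for $m=1$ and $m=3$. By (a) in $A_2$, it is the same for $m=2$ and $m=3$. Call the common value $i(c)$.

The lift of $\beta_r$ in $B_m$ lies in $N(0,1)$. So by (c) and (4), the vertices of that face have affirmative type exactly when $i(c)=m$.

Let $v$ be the variable of sort $m$ in $c$. Project now to the exponents of $t,y_v,z_v$, and take the lexicographically least vertex. Its lift in $B_m$ also lies in $N(0,1)$. By Proposition 7, the shadow of the type of this lift is the same in every ball having the coordinates $t,y_v,z_v$. By Proposition 9(2), the truth of the statement $i(c)=m$ therefore depends only on $v$, and not on the clause $c$ containing it.

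Assign this truth value to $v$. Every clause then has exactly one true variable.

Finally let $v=T_m$. The same shadow also arises in $C_m$, from a decomposition of $\Theta$. Since $\Theta\le4$, it contains no group of order 8. By Proposition 9(3), $T_m$ is true. ∎

### 4.5 From a truth assignment to equations

On the balls $C_m$, put $\Theta'=[-z,-ty]+[t,y,z]$. Expanding gives
$$\Theta'=\Theta+2yz+2tyz. \tag{5}$$

**Proposition 11.** *From any truth assignment one can compute, in polynomial time, a sum of nine blocks of integer polynomials, with 52 signs in all, having the following properties. It equals $\Phi$ on the five balls of every satisfied clause. On $C_m$ it equals $\Theta$ if $T_m$ is true, and $\Theta'$ otherwise.*

*Proof.* Let $X_i$ be the product of the $x_c$ over the satisfied clauses whose true variable has sort $i$. Let $Y_m,Z_m$ be the products of the $y_v$ and of the $z_v$ over the true variables of sort $m$. Define $\bar Y_m,\bar Z_m$ in the same way from the false variables. Consider the lists

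$$\begin{aligned}
L_1&=(X_3\bar Z_1\bar Z_2Z_3,\ \ tX_1\bar Y_1\bar Y_2\bar Z_1Z_3),\\
L_2&=(X_1Y_1Y_2\bar Y_3Z_2,\ \ tX_2\bar Y_1Y_2\bar Z_3),\\
L_3&=(X_2Y_1Y_2\bar Y_3Z_1\bar Z_3,\ \ tX_2Y_1\bar Y_2),\\
L_4&=(\bar Y_1\bar Y_2\bar Z_1\bar Z_2,\ \ X_3\bar Y_1Y_3\bar Z_1),\\
L_5&=(Y_3,\ \ Z_3),\\
L_6&=(X_3\bar Z_1\bar Z_2,\ \ \bar Y_1\bar Y_2,\ \ tX_2\bar Y_1Y_3\bar Z_2),\\
L_7&=(X_3,\ \ Z_3,\ \ tY_3),\\
L_8&=(tZ_1,\ \ Y_1\bar Y_3,\ \ X_1Y_1\bar Y_2),\\
L_9&=(tX_2Z_2\bar Z_3,\ \ Y_2\bar Y_3\bar Z_3,\ \ X_2\bar Y_1Y_2).
\end{aligned}$$

Their blocks have $5\cdot4+4\cdot8=52$ signs.

On a ball $B$, each entry has, up to a constant sign, the sign of the monomial obtained by deleting the symbols which are not coordinates of $B$. Multiplying the entry by $\kappa_B$ reverses that constant on $B$ and on no other ball. So all these constants can be chosen independently.

If the monomials of a list are independent on $B$, we can therefore obtain there any monomial block with the group they generate. If one of them is 1, or two are equal, we can make the block vanish on $B$.

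Consider a satisfied clause whose true variable has sort $i$. On each of its balls, substitution shows that three of the lists generate the three groups of $D_i$. Their numbers are the subscripts in the table of Section 4.3. Each of the other six lists has an entry 1 or two equal entries.

For example, let $i=1$ and take the ball $B_2$. Then $X_1=x$, $\bar Y_2=y$, $\bar Z_2=z$, and the other products become 1. The lists $L_1,L_2,L_6$ become $(z,txy)$, $(x,t)$, $(z,y,tz)$, and every other list has an entry 1.

So the constants can be chosen to give $\Phi$ on all the balls of satisfied clauses.

On $C_m$ with $T_m$ true, the lists $L_2,L_3$ generate $\langle t,y\rangle$ and $\langle ty,tz\rangle$, in some order. With $T_m$ false, the lists $L_1,L_6$ generate $\langle z,ty\rangle$ and $\langle t,y,z\rangle$. In both cases each of the other seven lists has an entry 1 or two equal entries. So we can obtain $\Theta$ and $\Theta'$, respectively.

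Every entry is a product of polynomially many factors of degree at most two in four variables. It can be expanded in polynomial time. ∎

**Theorem 3.** *Fix $s\ge4$. Given 172 non-zero integer polynomials in $s$ variables whose signs have a nonnegative sum $\nu$, it is NP-hard to decide whether $\nu$ is equational. The same holds if the equations are required to have integer coefficients.*

*Proof.* First let $s=4$, and take a sorted instance. The assignment making exactly the variables of sort 3 true satisfies every clause, but makes $T_1,T_2$ false. Let $\sigma_0$ be the sum of blocks which Proposition 11 gives for it. Define the signature
$$\sigma=\sigma_0-\sum_{m=1}^2\,(1-\kappa_{C_m})\,(y_{T_m}z_{T_m}+t\,y_{T_m}z_{T_m}).$$
It is a sum of 60 signs. By (5), it takes the prescribed values on every ball.

Let $\kappa$ be the product of the $\kappa_B$ over all the balls used, and put
$$\nu=\sigma+56\,[\kappa]. \tag{6}$$
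This is a sum of 172 signs, computable in polynomial time. It equals $\sigma$ on the balls and is at least $112-60$ outside them. So it is nonnegative.

If $\nu$ is equational, the instance has a solution by Proposition 10.

Conversely, a solution gives, by Proposition 11, a sum of blocks $\sigma_1$ which agrees with $\sigma$ on every ball. Then $\sigma-\sigma_1$ is a sum of 112 signs, and vanishes where $\kappa<0$. By Proposition 3,
$$\nu=\sigma_1+\bigl(\sigma-\sigma_1+56[\kappa]\bigr)$$
is a sum of blocks of integer polynomials. It is therefore the profile of a system of equations with integer coefficients.

For $s>4$, regard $\nu$ as independent of the extra parameters. A system realizing it in four parameters realizes it in $s$. A system realizing it in $s$ parameters realizes it in four, once generic values are substituted for the others. ∎

**Remark 1.** For $s\le3$, the version with real coefficients is solvable in polynomial time for any given sum of signs of integer polynomials. By Theorem 2, one need only check nonnegativity at sample points of the open cells of a CAD. So, unless P = NP, the bound $s\ge4$ in the first assertion of Theorem 3 is best possible.

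## 5 Detailed discussion of examples

### 5.1 An obstruction at one point

The signature in Example 2 equals $\bigl((1+u_1+\dots+u_4)^2-1\bigr)/2$, where each $u_i$ stands for its sign. Write the cube additively as $\mathbf F_2^4$. The value is 12 at the origin, 4 at the five points
$$e_1,\quad e_2,\quad e_3,\quad e_4,\quad e_1+e_2+e_3+e_4,$$
and 0 elsewhere.

If this profile were equational, Propositions 1 and 5 would give a decomposition of it. A block covering a point of value 4 must be supported on a coset with at least four points. But no four of the six points of the support have sum zero. Hence the profile is not equational, and Theorem 2 fails for $s=4$.

### 5.2 An obstruction spread over arbitrarily many points

Example 2 might suggest adding local conditions to Theorem 2. The next result shows that conditions near a bounded number of points cannot suffice. It is similar in spirit to the failure of a local-global principle found by Gładki and Marshall [GM08] for a different problem about signs.

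**Theorem 4.** *For every $n\ge1$ there is a nonnegative signature $\nu$ on $\mathbf R^4$ which is not equational, but which agrees with some equational profile on a neighbourhood of any given $n$ points.*

*Proof.* Take variables $p_0,\dots,p_n$ of sort 1, variables $q_0,\dots,q_n$ of sort 2, and one variable $f$ of sort 3. Put $T_1=p_0$ and $T_2=q_n$. Take the $2n+1$ clauses
$$(p_i,q_i,f)\quad(0\le i\le n),\qquad(p_{i+1},q_i,f)\quad(0\le i<n).$$
If all are satisfied and $p_0$ is true, then $f$ is false, every $p_i$ is true and every $q_i$ is false. So there is no solution, and the profile $\nu$ in (6) is not equational.

Given $n$ points, choose a clause whose five closed balls contain none of them. Deleting this clause cuts the path $p_0,q_0,p_1,\dots,q_n$ into two parts. Make $f$ false. In the first part make exactly the $p_i$ true, and in the second exactly the $q_i$. This satisfies all the other clauses and makes $T_1,T_2$ true.

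Let $\kappa'$ be $\kappa$ with the factors for the five chosen balls removed. As in the proof of Theorem 3, Propositions 11 and 3 show that $\sigma+56[\kappa']$ is a sum of blocks. It agrees with $\nu$ outside those five balls. ∎

## 6 Conclusion and further work

With at most three parameters, Hermite's sign formula is the only obstruction to producing given generic solution counts by equations with real coefficients. With four parameters, the monodromy of the complex solutions gives further obstructions, and these can encode an NP-complete problem.

We have not shown that the problem lies in NP for $s\ge4$, or even that it is decidable. We also do not know whether every finite equational profile is a sum of blocks. This holds for $s\le3$ and for all the profiles (6).
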